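\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Capa}{\mathsf{Cap}}
\begin{document}

\title{Deferred-Veto Mechanism -- Exact Private Federated Learning at a Communication Cost Independent of the Number of Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantizers with exactly Gaussian error let compression supply the privacy noise in federated learning. They simulate one round at a time, so their cost grows with the number of rounds even when the total privacy budget is fixed. We determine, up to an absolute constant, the cost of simulating a whole training run. If $K$ clients send arbitrary adaptive clipped updates and the noise is calibrated to $\mu$-Gaussian differential privacy, the entire trajectory can be sampled exactly with $O(K+K^2\mu^2)$ expected bits. This bound depends neither on the number of rounds nor on the dimension, and it covers the broadcast as well as the uplink. More generally, outside a degenerate range, the optimal cost per client is of the order of one bit plus the capacity of its Gaussian channel over the run. No round-by-round scheme achieves this for long runs. With one logarithmic factor more communication, small coalitions of clients learn little more than the trajectory reveals.
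\end{abstract}

\section{Introduction and Motivation}

In federated learning (FL) \cite{mcmahan}, $K$ clients train a common model by repeatedly sending updates to a server. The usual route to differential privacy (DP) is to clip the updates and perturb their average with Gaussian noise. The updates must also be quantized, and several schemes arrange for the quantization error to be that noise. Scalar constructions appear in \cite{hegazyli,hasircioglu,hegazy}. The Communication-Efficient and Privacy-Adaptable Mechanism (CEPAM) \cite{cepam} uses the vector quantizer of \cite{rsuq}. Our starting point is the study by Shiu and Ling \cite{shiu} of training with CEPAM over many rounds.

These schemes are instances of channel simulation, whose one-shot cost is now known to within a small additive constant \cite{sfrl,li26,flamich26}. For a single $(\epsilon,\delta)$-private average, about $K\epsilon^2$ bits per client give nearly optimal error \cite{chen}, and the Gaussian mechanism can be reproduced exactly at a comparable cost \cite{ppr}. Training, however, consists of $T$ averages. When $T$ grows under a fixed budget, each round carries less information, yet the exact schemes still spend at least one bit per client on it. Ordinary block coding across rounds is unavailable, because a client does not know its next update until the current average is released.

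The question therefore belongs to interactive compression. Two-party protocols can be compressed approximately to their external information, up to a factor polylogarithmic in their length \cite{bbcr}, but communication can be exponentially larger than that information \cite{gkr}. The closest positive result is that of Braverman and Mao \cite{bm}, who simulate $T$ interactive uses of a binary symmetric channel of bias $b$ between two parties with $O(1+b^2T)$ bits. FL adds two difficulties. Every stretch of the run that carries one bit of information depends on all $K$ clients, so consulting all of them loses a factor $K$. Also, Gaussian likelihood ratios are unbounded, so no client can be ignored if the output is to be exact.

This paper introduces the Deferred-Veto Mechanism (DVM) and proves the following for a run with $m$ parameters and total privacy parameter $\mu$.
\begin{itemize}
\item DVM samples the whole run exactly with $O(K+K^2\mu^2)$ expected bits, for all $m$, $T$ and update rules (Theorems \ref{thm:exact} and \ref{thm:cost}).
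\item If $\mu^2mT\ge1$, the optimal cost is $\Theta(K(1+\Capa))$, where $\Capa$ is the capacity of one client's Gaussian channel over the run. Round-by-round schemes need $\Omega(K\min\{T,\mu\sqrt{mT}\})$ bits (Theorem \ref{thm:opt}).
\item With a logarithmic factor more communication, the view of a small coalition of clients has nearly the same concentrated-DP bound as the trajectory (Theorem \ref{thm:priv}).
\end{itemize}
For large models, an arbitrarily long adaptive run thus costs only a constant factor more than one private average with the same budget.

Several ingredients are borrowed. Rejection sampling of short stretches of a protocol is used in \cite{bbcr,bm}. Rejection by a Poisson number of tests comes from the exact simulation of diffusions \cite{beskos}. Versions that query random summands appear in \cite{gll,fors}, where truncation makes the samplers approximate. We also use layering in the spirit of \cite{hegazyli,rsuq}, Krivine's rounding \cite{krivine}, and speculation with rollback \cite{jefferson}. The main new step schedules the unbounded part of each rejection test for later, so that it is carried out exactly with a constant number of polls per stretch.

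Section \ref{sec:model} fixes the model and Section \ref{sec:dvm} describes DVM. Section \ref{sec:analysis} states the guarantees, and Section \ref{sec:end} discusses their limits. Proofs are in the appendices.

\section{System Model and Preliminaries}\label{sec:model}

\subsection*{Notations}
We use $\log$ for base $2$ and $\ln$ for base $e$, and $t_+=\max\{t,0\}$. A bar denotes an average over clients, as in $\bar u=K^{-1}\sum_ku_k$. The standard Gaussian density in any dimension is $\varphi$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\subsection{Federated Learning}
Fix a clipping threshold $\gamma>0$ and a noise level $\sigma>0$. The input of client $k$ is an \emph{update rule}, that is, a sequence of Borel maps $g_t^k:(\R^m)^{t-1}\to\{x\in\R^m:\|x\|\le\gamma\}$ for $t\le T$. Only client $k$ knows it.

\begin{definition}
The \emph{Gaussian run} is the sequence $(Y_1,\dots,Y_T)$ given by
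\begin{equation}\label{eq:run}
X_t^k=g_t^k(Y_1,\dots,Y_{t-1}),\qquad Y_t=\frac1K\sum_{k=1}^KX_t^k+Z_t,
\end{equation}
where the $Z_t$ are independent $\mathcal N(0,\sigma^2I_m/K)$ vectors.
\end{definition}

The model is a function of the earlier averages, so a rule can incorporate the server's optimizer, local steps and clipping. Local sample indices are drawn beforehand and treated as part of the rule. With equal client weights, CEPAM-Gaussian \cite{shiu} has the law \eqref{eq:run}.

\subsection{Correlated Signs}

\begin{proposition}[Krivine \cite{krivine}]\label{prop:kriv}
Let $\kappa=\frac2\pi\ln(1+\sqrt2)$. In every dimension there are a random variable $G$ and $\{\pm1\}$-valued functions $S,S'$ such that $\E[S(x,G)S'(x',G)]=\kappa\langle x,x'\rangle$ for all unit vectors $x,x'$.
\end{proposition}

To recall the construction, put $\omega=\ln(1+\sqrt2)$, so that $\sinh\omega=1$. Map $x$ to the unit vector $\bigoplus_{j\ge0}(\omega^{2j+1}/(2j+1)!)^{1/2}x^{\otimes(2j+1)}$, and map $x'$ likewise with additional signs $(-1)^j$. The images have inner product $\sin(\omega\langle x,x'\rangle)$. The signs of a common standard Gaussian functional $G$ of the images have correlation $2/\pi$ times the arcsine of that number.

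\subsection{Differential Privacy}
Two inputs are adjacent if they differ in one client's rule. A mechanism is $(\epsilon,\delta)$-DP if its laws $P,P'$ on adjacent inputs satisfy $P(A)\le e^\epsilon P'(A)+\delta$ for every event $A$. Each average in \eqref{eq:run} has sensitivity $2\gamma/K$. By adaptive composition \cite{gdp}, the run satisfies $\mu$-Gaussian DP with
\[
\mu=\frac{2\gamma\sqrt T}{\sigma\sqrt K}.
\]
This means that adjacent inputs are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$.

We say that a pair of laws has \emph{privacy cost} $\rho$ if $\E_P(dP/dP')^\lambda\le e^{\lambda(1+\lambda)\rho}$ for all $\lambda>0$. This is the concentrated DP of \cite{bun}. As shown there, two Gaussians with identity covariance and means at distance $\Delta$ have cost $\Delta^2/2$. The same holds for any pair with $|\ln(dP/dP')|\le\Delta$. The run has cost $\mu^2/2$.

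\subsection{Problem Setting}
In a \emph{protocol}, the server repeatedly polls a client of its choice. The client answers with a nonempty word from an agreed prefix-free set. Clients speak only when polled, so silence conveys nothing. Shared randomness and local computation are free. The protocol is \emph{exact} if, for all rules, it stops almost surely and the server's output has the law \eqref{eq:run}. Its \emph{cost} is the supremum over rules of the expected total length of the answers. Our benchmark is
\[
\Capa=\frac{mT}2\log\Big(1+\frac{\gamma^2}{m\sigma^2}\Big)\le\frac{\log e}{8}K\mu^2 .
\]
A protocol is \emph{round-by-round} if it outputs $Y_1,Y_2,\dots$ in order, and the answers sent before $Y_t$ depend on the rules only through the updates of rounds $1,\dots,t$. CEPAM is of this kind.

\textbf{Threat model}: As in \cite{shiu}, the server is trusted and the clients are honest but curious. The server does not disclose whom it polls. DVM has two modes with the same uplink.
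\begin{itemize}
\item In \emph{broadcast mode}, all parties have the shared randomness and the server relays every answer without its sender.
\item In \emph{sealed mode}, the downlink is unrestricted, as it is in \cite{shiu}. The server announces the tentative trajectory to all clients. It shows the candidate and the shared randomness of an attempt, defined below, only to the clients polled in that attempt.
\end{itemize}

\section{DVM for FL}\label{sec:dvm}

DVM cuts the run into blocks and keeps a tentative trajectory on a stack. It draws each block from a law that is slightly too generous, and later audits remove the surplus. Algorithm \ref{alg:dvm} gives the outline, and the three stages follow. A ``random client'' is always a fresh uniform choice.

\begin{algorithm}[ht]
\caption{DVM}\label{alg:dvm}
\begin{algorithmic}[1]
\State Cut the run into $N$ blocks and start with an empty stack
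\While{the stack has fewer than $N$ blocks}
\State Repeat independent attempts until one succeeds, and push its block
\State Audit the stack at its new height, possibly removing blocks
\EndWhile
\State Output the trajectory described by the stack
\end{algorithmic}
\end{algorithm}

\textit{1. Initialization:} Fix $\beta\in(0,1/4]$. Multiply \eqref{eq:run} by $\sqrt K/\sigma$, so that the noise is standard and the updates have norm at most $r=\gamma\sqrt K/\sigma$. Note that $Tr^2=K^2\mu^2/4$.

Replace each round by $J=\lceil r^2/\beta^2\rceil$ subrounds, each with standard noise and with the update divided by $\sqrt J$. The sum of their outputs, divided by $\sqrt J$, serves as the output of the round. Group the subrounds into consecutive blocks of $\lfloor J\beta^2/r^2\rfloor$, the last possibly shorter. The number of blocks is
\begin{equation}\label{eq:N}
N\le1+\frac{K^2\mu^2}{2\beta^2}.
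\end{equation}

Fix the earlier blocks and let $z$ be a possible value of the next one. Client $k$ can compute the concatenation $x^k(z)$ of the updates it would make along $z$, and $\|x^k(z)\|\le\beta$. Put $u_k(z)=\langle z,x^k(z)\rangle$. Multiplying the densities of the subrounds shows that the correct conditional density of the block is
\begin{equation}\label{eq:p}
p(z)=\varphi(z)\exp\big(\bar u(z)-\tfrac12\|\bar x(z)\|^2\big).
\end{equation}
In the same way, $\varphi\exp(\lambda u_k-\lambda^2\|x^k\|^2/2)$ is a probability density for every real $\lambda$. Hence, for $t\ge0$,
\begin{equation}\label{eq:subg}
\E_\varphi e^{\lambda u_k}\le e^{\lambda^2\beta^2/2},\qquad
\mathbb P_\varphi(\pm u_k>t)\le e^{-t^2/(2\beta^2)},\qquad
\E_\varphi u_k^2\le\beta^2 .
\end{equation}
Write $u_k=\tilde u_k+w_k-v_k$, where $\tilde u_k$ is $u_k$ clipped to $[-1,1]$, $w_k=(u_k-1)_+$ and $v_k=(-1-u_k)_+$.

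\textit{2. Attempts:} A \emph{veto test} with rate $\lambda$ and probabilities $(\pi_k)$ polls a Poisson$(\lambda)$ number of random clients. Client $k$, when polled, vetoes with probability $\pi_k$. The test is passed with probability $e^{-\lambda\bar\pi}$. An attempt consists of three steps.
\begin{enumerate}
\item \textbf{Proposal.} Toss a shared fair coin. On heads, take a candidate $z\sim\varphi$ from the shared randomness. On tails, draw a shared layer $a\sim\mathrm{Exp}(1)$ and a shared infinite list of independent samples from $\varphi$, and poll a random client $k$. With probability $e^{2a}\mathbb P_\varphi(w_k>a)$, it sends the Elias code of the index of the first sample $z$ with $w_k(z)>a$. Otherwise it declines and the attempt fails. A candidate obtained on tails undergoes a veto test with rate $a$ and probabilities $(1-w_l(z)/a)_+$, $l\le K$.
\item \textbf{Linear term.} Run a veto test with rate $4$ and probabilities $(2-\tilde u_k(z))/4$.
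\item \textbf{Quadratic term.} Poll a Poisson$(1/\kappa)$ number of pairs $(k,l)$ of independent random clients, with a fresh shared $G$ for each pair. Using independent coins, they send signs with means $\|x^k\|S(x^k/\|x^k\|,G)$ and $\|x^l\|S'(x^l/\|x^l\|,G)$. A zero vector gives mean zero. Equal signs count as a veto.
\end{enumerate}
The attempt succeeds if it has a candidate and no veto. These steps account for every factor of \eqref{eq:p} except $e^{-\bar v}$. No veto test of fixed rate can supply that factor, since $v_k$ is unbounded.

\textit{3. Audits:} Let $v_{k,b}$ be the value of $v_k$ for block $b$ of the stack. Client $k$ lays out disjoint half-open intervals $I_{k,1},I_{k,2},\dots$ on the real line. The interval $I_{k,b}$ has length $v_{k,b}$ and starts at $b$ or at the end of $I_{k,b-1}$, whichever is later. It depends only on the first $b$ blocks. Put $W_s=[s,s+1)$ for $s<N$, and $W_N=[N,\infty)$. The audit at height $s$ is as follows.
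\begin{itemize}
\item If $s<N$, a Poisson$(1)$ number of random clients is polled. Each draws a uniform point of $W_s$ and marks block $b$ if the point lies in its interval $I_{k,b}$.
\item If $s=N$, every client is polled. Client $k$ marks each block $b$ independently with probability $1-\exp(-|I_{k,b}\cap W_N|/K)$.
\end{itemize}
In both cases the blocks are marked independently, and block $b$ is marked with probability
\begin{equation}\label{eq:mark}
1-\exp\Big(-\frac1K\sum_k|I_{k,b}\cap W_s|\Big).
\end{equation}
A block that has already survived an audit at height $s$ is exempt. The lowest marked block that is not exempt is removed, together with all blocks above it. To locate it, the polled clients answer in turn, each sending in unary the number of further blocks that its marks remove. An audit thus costs one bit per poll and one bit per removed block.

\section{Performance Analysis}\label{sec:analysis}

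The analysis rests on the following description of one attempt, proved in Appendix \ref{app:attempt}.

\begin{lemma}\label{lem:attempt}
For every stack, an attempt uses at most $C$ expected bits. It succeeds with a candidate in a set $A$ with probability $c_*\int_Ap\,e^{\bar v}$, where $c_*=\frac12e^{-2-1/(2\kappa)}$.
\end{lemma}

The audits cancel the factor $e^{\bar v}$, as Appendix \ref{app:tree} shows.

\begin{theorem}\label{thm:exact}
DVM is exact for every $\beta\in(0,1/4]$.
\end{theorem}

\subsection{Privacy}
By Theorem \ref{thm:exact}, the released trajectory satisfies $\mu$-Gaussian DP. A participating client also sees some rejected candidates. The next theorem, proved in Appendix \ref{app:priv}, bounds what they reveal.

\begin{theorem}\label{thm:priv}
Let $0<\delta\le1/2$ and $\beta^{-2}=C_0\ln(K(2+\mu)/\delta)$, with $C_0$ a sufficiently large absolute constant. Let $\mathcal C$ be a set of at most $K/2$ clients. Put $h=|\mathcal C|/K$ in sealed mode and $h=1$ in broadcast mode. Then the joint view of $\mathcal C$ is $(\epsilon,6e^\epsilon\delta)$-DP with respect to any other client, where
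\[
\epsilon=\rho+2\sqrt{\rho\ln(1/\delta)},\qquad
\rho=\frac{\mu^2}2+C\Big(h\mu^2+\frac{\ln(1/\delta)}{K^2}\Big).
\]
\end{theorem}

CEPAM also loses a factor $1+O(|\mathcal C|/K)$ in $\rho$, because a coalition knows its own share of the noise.

\subsection{Compression}
The following is our main bound. Appendix \ref{app:tree} contains its proof.

\begin{theorem}\label{thm:cost}
The cost of DVM is at most $C(K+K^2\mu^2/\beta^2)$. In broadcast mode the same bound holds for the expected number of bits sent by the server. In particular, for $\beta=1/4$ the whole run takes $O(K+K^2\mu^2)$ expected bits, for all $m$ and $T$.
\end{theorem}

The converse holds even when the downlink is free (Appendix \ref{app:opt}).

\begin{theorem}\label{thm:opt}
If $\mu^2mT\ge1$, the least cost of an exact protocol lies between $cK(1+\Capa)$ and $CK(1+\Capa)$. For all parameters, every exact round-by-round protocol has cost at least $cK\min\{T,\mu\sqrt{mT}\}$.
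\end{theorem}

For example, take $\mu=1$ and $m\ge T\ge K$. Round-by-round schemes then need $\Omega(KT)$ bits, while the optimum is $\Theta(K^2)$. For slowly varying updates we can also identify the leading constant (Appendix \ref{app:slow}).

\begin{proposition}\label{prop:slow}
Divide the rounds into $E$ consecutive epochs and let $0<\eta\le1/2$. Consider the rules for which, along every history, each update is within $\eta\gamma$ of the same client's first update in that epoch. The least cost of a protocol that is exact for these rules lies between
\[
\frac{\log e}{8}\cdot\frac{K^2\mu^2}{1+K\mu^2/(4m)}
\quad\text{and}\quad
(1+C\eta)\frac{\log e}{8}K^2\mu^2+CKE\log(2+K\mu^2).
\]
\end{proposition}

\subsection{FL Convergence Analysis}
Since DVM is exact, every convergence guarantee for \eqref{eq:run}, convex or not, holds for it unchanged. As an illustration, we record a standard bound, derived in Appendix \ref{app:conv}.

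\begin{proposition}\label{prop:conv}
Let $F=K^{-1}\sum_kF_k$ be $L$-smooth and $\lambda$-strongly convex. Suppose that $\|\nabla F_k\|\le\gamma$ on a closed convex set $\Theta$, on which $F$ is minimized at $\theta^*$. Take $\theta_0\in\Theta$ and $X_t^k=\nabla F_k(\theta_{t-1})$, and let $\theta_t$ be the projection of $\theta_{t-1}-Y_t/(L+\lambda(t-1))$ onto $\Theta$. Then
\[
\E\|\theta_T-\theta^*\|^2\le\frac{L^2\|\theta_0-\theta^*\|^2}{\lambda^2T^2}+\frac{4\gamma^2m}{\lambda^2K^2\mu^2}.
\]
\end{proposition}

Letting $T\to\infty$ at fixed $\mu$ removes the first term, while the cost stays $O(K+K^2\mu^2)$.

\section{Conclusion and Discussion}\label{sec:end}

The communication needed for an exact Gaussian training run is bounded in terms of the number of clients and the privacy budget alone. Adaptivity costs at most a constant factor. The uplink gain over the best round-by-round schemes appears when $T$ is large compared with $1+K\mu^2$, that is, when a round carries much less than one bit per client.

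These results concern expected communication. The constants are not optimized, and we make no claim about running time, since DVM asks clients to evaluate Gaussian probabilities and Krivine's signs exactly. It remains open whether the logarithmic factor used in Theorem \ref{thm:priv} is needed, what the leading constant is for general rules, and what the cost is when each client decides privately in which rounds to spend its budget.

\appendices

\section{Proof of Lemma \ref{lem:attempt}}\label{app:attempt}

Let $\pi=\mathbb P_\varphi(w_k>a)$. By \eqref{eq:subg}, $\pi\le e^{-(1+a)^2/(2\beta^2)}\le e^{-4a}$. Hence
\begin{equation}\label{eq:tail}
e^{2a}\pi\le\sqrt\pi\le e^{-1/(4\beta^2)},
\end{equation}
so Step 1 uses a valid probability. If $\pi>0$, the index is geometric with mean $1/\pi$. Its contribution to the expected length is therefore at most $C\sqrt\pi(1+\ln(1/\pi))\le C$. All other answers are single bits, and their expected number is bounded.

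The function $a\mapsto\exp(K^{-1}\sum_l\min\{w_l,a\})$ increases from $1$ to $e^{\bar w}$. Integrating its derivative and using $\min\{w,a\}=a-(a-w)_+$ gives
\[
e^{\bar w}=1+\int_0^\infty e^a\,\frac1K\sum_k\mathbf 1\{w_k>a\}\,\exp\Big(-\frac1K\sum_l(a-w_l)_+\Big)\,da .
\]
Given tails, $a$ and $k$, the candidate has subprobability density $e^{2a}\varphi\,\mathbf 1\{w_k>a\}$. The last exponential above is the probability that it passes its veto test, and $a$ has density $e^{-a}$. Adding the case of heads, the candidate that survives Step 1 has subprobability density $\frac12\varphi e^{\bar w}$.

Step 2 is passed with probability $\exp(-2+K^{-1}\sum_k\tilde u_k)$. By Proposition \ref{prop:kriv}, the product of the signs of a random pair has mean $\kappa\|\bar x\|^2$. The pair thus vetoes with probability $(1+\kappa\|\bar x\|^2)/2$, and Step 3 is passed with probability $\exp(-1/(2\kappa)-\|\bar x\|^2/2)$. Since $\tilde u_k+w_k=u_k+v_k$, the product of the three factors is $c_*pe^{\bar v}$. \hfill$\square$

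\section{Proofs of Theorems \ref{thm:exact} and \ref{thm:cost}}\label{app:tree}

\textit{Moments.} Given the stack, let $Z=\int pe^{\bar v}\ge1$. By Lemma \ref{lem:attempt}, the next pushed block has density $q=pe^{\bar v}/Z$. Each attempt succeeds with probability at least $c_*$, so by Wald's identity a push takes at most $C$ expected bits.

Since $u_l+v_l\le|u_l|$, each of $p$, $q$ and $Zq$ is at most $\varphi\exp(K^{-1}\sum_l|u_l|)$. Convexity and \eqref{eq:subg} give
\[
\E_\varphi\exp\Big(|u_k|+\frac1K\sum_l|u_l|\Big)\le\max_l\E_\varphi e^{2|u_l|}\le2e^{1/8}<M:=2.3 .
\]
As $v_k\le|u_k|$, it follows for every stack and every $k$ that
\begin{equation}\label{eq:M}
Z\le M,\qquad\E_pe^{v_k}\le M,\qquad\E_qe^{v_k}\le M .
\end{equation}

\textit{A random tree.} Build a tree of depth $N$ whose root is the empty stack. Every node of depth less than $N$ has an infinite sequence of independent children, drawn from the density $q$ determined by the path to that node. A node of depth $b$ carries independent flags numbered $s=b,\dots,N$, and flag $s$ is raised with probability \eqref{eq:mark}. This is well defined because $I_{k,b}$ depends only on the path to the node.

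Call a node \emph{clean} if none of its flags is raised. The windows $W_b,\dots,W_N$ partition $[b,\infty)$, which contains $I_{k,b}$. A child with value $z$ is therefore clean with probability $e^{-\bar v(z)}$. Since $qe^{-\bar v}=p/Z$, the first clean child has density $p$, and its index is geometric with mean $Z$.

The \emph{spine} is the path from the root that always takes the first clean child. Its blocks have exactly the law of the Gaussian run. The \emph{pruned tree} keeps, at every node, the children up to and including the first clean one. By \eqref{eq:M} and Wald's identity, a node has in expectation at most $M^j$ descendants $j$ levels below it in the pruned tree, whatever its path and flags. In particular, the pruned tree is almost surely finite.

\textit{Exactness.} We can run DVM on this tree. A push moves to the next unused child of the top node. An audit at height $s$ reads flag $s$ of each node on the stack that is not exempt. The exemption rule ensures that no flag is read twice, so the stack evolves with the same law as in DVM.

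The protocol passes from a child to its next sibling only after finding a raised flag on that child. It therefore stays in the pruned tree and terminates. For each $s\le N$, an audit at height $s$ followed the push of the $s$-th node of the final stack. Hence every flag on the final stack has been read and was not raised. A path of clean nodes in the pruned tree is the spine. This proves Theorem \ref{thm:exact}.

\textit{Cost.} We show that the expected number of visited nodes at each depth $s$ is bounded. Write the right endpoint of $I_{k,b}$ as $b+Q_{k,b}$. Then
\[
Q_{k,0}=0,\qquad Q_{k,b}=(Q_{k,b-1}-1)_++v_{k,b}.
\]
Along a path on which each block has conditional density $p$ or $q$, \eqref{eq:M} gives $\E e^{Q_{k,b}}\le M(1+e^{-1}\E e^{Q_{k,b-1}})$. By induction,
\begin{equation}\label{eq:Q}
\E e^{Q_{k,b}}\le\frac M{1-M/e}<15 .
\end{equation}

Consider a visited node of depth $s$ off the spine. Let $\nu$ be the first node off the spine on its path, and let $b=s-j$ be the depth of $\nu$. The node $\nu$ is not clean, but it survived the audits at heights $b,\dots,s-1$. So it has a raised flag numbered $s$ or higher. Given its path, a node of depth $b$ has such a flag with probability at most
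\[
\frac1K\sum_k|I_{k,b}\cap[s,\infty)|\le\frac1K\sum_k(Q_{k,b}-j)_+\le\frac{e^{-j}}K\sum_ke^{Q_{k,b}} .
\]
Condition on the first $b-1$ blocks of the spine and apply Wald's identity. Then average, using \eqref{eq:Q}. The spine node of depth $b-1$ has in expectation at most $15Me^{-j}$ such children in the pruned tree. Each has in expectation at most $M^j$ descendants at depth $s$. The expected number of visited nodes of depth $s$ is thus at most
\[
1+15M\sum_{j\ge0}(M/e)^j<226 .
\]

A visited node accounts for at most $C$ expected bits for its push and at most one bit for its removal. The audit that follows its push has one expected poll if its depth is below $N$, and $K$ polls otherwise. The cost is therefore at most $C(N+K)$, and \eqref{eq:N} gives the stated bound. In broadcast mode the server only relays the answers and sends one bit to call each polled client. Every client can reconstruct the stack from these answers and the shared randomness. \hfill$\square$

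\section{Proof of Theorem \ref{thm:priv}}\label{app:priv}

Draw in advance the \emph{schedule} of each attempt, namely its coin, layer, Poisson counts and polled identities. Schedules are independent of the inputs. Call an attempt \emph{exposed} if its schedule contains a member of $\mathcal C$. In broadcast mode, call every attempt exposed. We enlarge the view so that it shows which attempts are exposed and which succeed. For exposed attempts it also shows the shared randomness, all answers, and the schedule except for the identities outside $\mathcal C$.

\textit{A simpler process.} Let $\bar x_H=K^{-1}\sum_{k\notin\mathcal C}x^k$ and
\[
p_H(z)=\varphi(z)\exp\big(\langle z,\bar x_H\rangle-\tfrac12\|\bar x_H\|^2\big).
\]
This is the density of a block of the Gaussian run in which $\mathcal C$ sends zeros. Conditioning an attempt on being unexposed restricts its Poisson polls to clients and pairs outside $\mathcal C$. By the calculation in Appendix \ref{app:attempt}, it then shows heads and succeeds with subprobability density
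\[
c_H\,\varphi\exp\Big(\frac1K\sum_{k\notin\mathcal C}\tilde u_k-\frac12\|\bar x_H\|^2\Big),
\]
where $c_H\le1$ depends only on $|\mathcal C|/K$. This equals $c_Hp_H$ on the set $\mathcal G=\{z:\max_k|u_k(z)|\le1\}$.

In the \emph{simplified process}, audits remove nothing and every client declines on tails. An unexposed attempt succeeds with probability $c_H$ and then pushes a block from $p_H$. By \eqref{eq:subg}, $\mathbb P_\varphi(\mathcal G^c)\le2Ke^{-1/(2\beta^2)}$ and $\E_\varphi(p_H/\varphi)^2\le C$. By Cauchy--Schwarz, $\mathcal G^c$ has probability at most $C\sqrt Ke^{-1/(4\beta^2)}$ under both $\varphi$ and $p_H$.

Together with \eqref{eq:tail}, this lets us couple one attempt of the two processes so that they agree, and any pushed block lies in $\mathcal G$, except with probability $C\sqrt Ke^{-1/(4\beta^2)}$. While all pushed blocks lie in $\mathcal G$, all intervals are empty, so the real audits remove nothing and reveal nothing.

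Each simplified attempt succeeds with probability at least $c$. The simplified process therefore ends within $A=\lceil C(N+\ln(1/\delta))\rceil$ attempts except with probability $\delta$, and we stop it there. By \eqref{eq:N}, $A\beta^2\le C(1+K^2\mu^2)$. For $C_0$ large, the total variation distance between the real and simplified views is at most
\begin{equation}\label{eq:tv}
\delta+CA\sqrt Ke^{-1/(4\beta^2)}\le2\delta .
\end{equation}

\textit{Privacy of the simplified process.} Change the rule of a client $j\notin\mathcal C$, and mark the new quantities with primes. Given the preceding view, only two kinds of step depend on this rule.

The first is a subround of a block drawn from $p_H$. It is Gaussian with sensitivity $2r/(K\sqrt J)$. There are at most $JT$ such subrounds, so their privacy costs sum to at most $2Tr^2/K^2=\mu^2/2$.

The second is an answer in Step 2 or 3 of an exposed attempt, given by a client outside $\mathcal C$. Its sender is uniform among at least $K/2$ clients. The answer is a bit whose probability lies in $[1/4,3/4]$ and changes by at most $C(|\tilde u_j|+|\tilde u_j'|+\beta)/K$. Its privacy cost is thus at most $C\zeta/K^2$, where
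\[
\zeta=\tfrac13\big(\tilde u_j^2+(\tilde u_j')^2+\beta^2\big)\in[0,1],\qquad\E_\varphi\zeta\le\beta^2 .
\]

Let $n$ be the number of answers in Steps 2 and 3 if the attempt is exposed and shows heads, and let $n=0$ otherwise. Then $n$ is independent of the candidate and of the past. The counts are Poisson, and in sealed mode each poll goes to $\mathcal C$ with probability $h$. A union bound gives $\E(e^n-1)\le Ch$ in both modes. Since $e^{n\zeta}-1\le\zeta(e^n-1)$, the conditional mean of $e^{n\zeta}$ is at most $1+Ch\beta^2$. By Markov's inequality, the sum of $n\zeta$ over all attempts is at most $ChA\beta^2+\ln(1/\delta)$, except with probability $\delta$. The total privacy cost $V$ therefore satisfies $\mathbb P(V>\rho)\le\delta$.

Let $\Lambda$ be the log-likelihood ratio of the simplified view. Each step's cost is determined before that step. As in fully adaptive composition \cite{fz}, successive conditioning gives $\E e^{\lambda\Lambda-\lambda(1+\lambda)V}\le1$. Taking $\lambda=\sqrt{\ln(1/\delta)/\rho}$ yields $\mathbb P(\Lambda>\epsilon,V\le\rho)\le\delta$. The simplified view is thus $(\epsilon,2\delta)$-DP. By \eqref{eq:tv}, the real view is $(\epsilon,4\delta+2e^\epsilon\delta)$-DP. \hfill$\square$

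\section{Proof of Theorem \ref{thm:opt}}\label{app:opt}

Put $P=\gamma^2/(m\sigma^2)$.

\textit{Upper bound.} If $P\le1$, then $\Capa\ge mTP/2=K\mu^2/8$, and Theorem \ref{thm:cost} applies. If $P>1$, use the scalar layered quantizer \cite{hegazyli,cepam} on every coordinate. It is a subtractively dithered quantizer with shared step $2\sigma\sqrt U$, where $U\sim\chi_3^2$, and its error is $\mathcal N(0,\sigma^2)$ for every input. Since $\E\log(1+U^{-1/2})<\infty$, the Elias code for a coordinate $x$ has expected length at most $C(1+\log(1+x^2/\sigma^2))$. By concavity, the total is at most $CKmT(1+\log(1+P))\le CK\Capa$.

\textit{The capacity term.} Give the clients updates that ignore the history. Let all $KmT$ coordinates be independent and identically distributed on $[-\gamma/\sqrt m,\gamma/\sqrt m]$, with mean zero and variance $\tau^2$. Let $\Pi$ consist of the answers and all randomness of the protocol. Given the randomness, the complete answer sequences form a prefix-free set. The cost is therefore at least the mutual information between the inputs and $\Pi$. By independence, this is at least $\sum_{k,i}I(X_i^k;\Pi)$, where $i$ runs over the $mT$ coordinates.

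The inputs consistent with a value of $\Pi$ form a product set over the clients. The clients thus remain independent given $\Pi$. With $D_i^k=\E\operatorname{Var}(X_i^k\mid\Pi)$, we obtain
\begin{equation}\label{eq:mmse}
\sum_kD_i^k=\E\operatorname{Var}\Big(\sum_kX_i^k\,\Big|\,\Pi\Big)\le\frac{K\tau^2\sigma^2}{\tau^2+\sigma^2}.
\end{equation}
The right side is the error of the best linear estimate from the output, which is a function of $\Pi$.

First take coordinates $\pm\gamma/\sqrt m$. A sign with mean $t$ has divergence at least $\frac{\log e}2t^2$ from a fair sign. Hence $I(X_i^k;\Pi)\ge\frac{\log e}2(1-D_i^k/\tau^2)$, and by \eqref{eq:mmse} the cost is at least
\begin{equation}\label{eq:low}
\frac{\log e}2KmT\frac P{1+P}.
\end{equation}
Next take uniform coordinates. Then $I(X_i^k;\Pi)\ge\log(2\gamma/\sqrt m)-\frac12\log(2\pi eD_i^k)$. By concavity and \eqref{eq:mmse}, the cost is at least $\frac12KmT\log(2P/(\pi e))$. Using the first bound for $P\le100$ and the second for $P>100$ gives $cK\Capa$.

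\textit{The term $K$.} Rescale the noise to be standard, and give all clients the zero rule. Let $\nu(A)$ be the probability that client $k$ is never polled and the output lies in $A$. This probability is unchanged if client $k$ instead has fixed updates $x=(x_t)$ with $\|x_t\|\le r$. By exactness, $\nu$ has a density at most $\varphi(y-x/K)$ almost everywhere. The infimum over a countable dense set of $x$ bounds this density by $\varphi(y)\exp(-\frac rK\sum_t\|y_t\|)$.

A standard Gaussian $\xi\in\R^m$ satisfies $\mathbb P(\|\xi\|\ge\sqrt m/2)\ge c$, and $r/K=\mu/(2\sqrt T)$. Therefore
\[
\mathbb P(k\text{ is never polled})\le\big(\E e^{-r\|\xi\|/K}\big)^T\le\exp\big(-cT\min\{1,\mu\sqrt{m/T}\}\big).
\]
If $\mu^2mT\ge1$, the right side is at most $e^{-c}$, so the cost is at least $cK$. With the capacity term, this gives $cK(1+\Capa)$.

\textit{Round-by-round protocols.} Start again from the zero rules, and change only the update of client $k$ in round $t$. Nothing changes before $Y_{t-1}$ is output. If $k$ is not polled between that moment and the output of $Y_t$, then $Y_t$ is unchanged too. The preceding argument, applied to $Y_t$ alone, shows that $k$ is polled in this period with probability at least $c\min\{1,\mu\sqrt{m/T}\}$. Summing over $k$ and $t$ gives the claim. \hfill$\square$

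\section{Proof of Proposition \ref{prop:slow}}\label{app:slow}

For the lower bound, take updates that are constant in time and average the $T$ outputs. This is a one-round Gaussian run with $\sigma^2/T$ in place of $\sigma^2$. Bound \eqref{eq:low}, with one round and $P=K\mu^2/(4m)$, is the claim.

For the upper bound we use the Poisson functional representation \cite{sfrl} with an Elias code. Given a shared reference law $Q_0$, it lets a sender convey an exact sample from any law $Q$ with at most $D+2\log(1+D)+C$ expected bits, where $D$ is the divergence of $Q$ from $Q_0$ in bits.

In an epoch of $\ell$ rounds, each client conveys in this way $\ell$ copies of its first update, each perturbed by independent $\mathcal N(0,(1-\eta)\sigma^2I_m)$ noise. With pure noise as the reference, $D\le\ell\gamma^2\log e/(2(1-\eta)\sigma^2)$. The server announces the averages $U_t$.

Given these, define $V_t$ as the average of the differences between the current updates and the first updates, plus independent $\mathcal N(0,\eta\sigma^2I_m/K)$ noise. The current updates are evaluated along $Y=U+V$. Then $V$ is a Gaussian run with threshold $\eta\gamma$ and noise level $\sqrt\eta\sigma$. DVM samples it with $C(K+\eta K\ell\gamma^2/\sigma^2)$ expected bits. The two noise sequences are independent, so $Y$ satisfies \eqref{eq:run}. Summing over the epochs and using $KT\gamma^2/\sigma^2=K^2\mu^2/4$ finishes the proof. \hfill$\square$

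\section{Proof of Proposition \ref{prop:conv}}\label{app:conv}

Let $\alpha=L/\lambda$ and $d_t=\E\|\theta_t-\theta^*\|^2$. A gradient step of size $\eta\le1/L$ is $(1-\eta\lambda)$-Lipschitz. Projection is nonexpansive, and the projected step fixes $\theta^*$. Since $Z_t$ is centered and independent of the past,
\[
(t-1+\alpha)^2d_t\le(t-2+\alpha)^2d_{t-1}+\frac{m\sigma^2}{K\lambda^2}.
\]
Sum over $t$, divide by $(T-1+\alpha)^2\ge T^2$, and substitute $\sigma^2/(KT)=4\gamma^2/(K^2\mu^2)$. \hfill$\square$

\end{document}
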